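# A CSÁKI–FISCHER THEOREM, UP TO CONSTANT FACTORS, FOR EVENTS THAT NEARLY COINCIDE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Joining independent pairs of $\sigma$-fields does not increase the maximal correlation coefficient $\rho$ (Csáki and Fischer), but it can increase the analogous coefficient $\tau$ for indicator functions (Bradley). It is shown here that if each of countably many independent pairs satisfies $\tau\le t$, then the joins satisfy $\tau\le t^{1/4}$. Thus $1-\tau$ is preserved up to a factor of 4, whereas a comparison with $\rho$ loses a square. Consequently, for any pair of nontrivial $\sigma$-fields, the least probability of disagreement between two fair bits extracted from independent copies of the pair (Witsenhausen's problem) is within universal constant factors of $1-\tau$. The same problem for uniform random variables with any number of values is also solved within universal constant factors, by a variational formula involving just one copy of the pair. The best constants are not determined.

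## 1. Introduction

Dependence between two $\sigma$-fields can be tested with square-integrable random variables or only with events. The first kind of test behaves perfectly when independent pairs of $\sigma$-fields are joined. Bradley [9] asked how much of that behavior survives for the second kind. This paper answers the question, up to universal constant factors, for events that nearly coincide. In that range, tests with random variables no longer give the right order of magnitude.

Let $(\Omega,\mathcal F,P)$ be a probability space. The indicator function of an event $A$ is written $I_A$, and the symmetric difference of $A$ and $B$ is written $A\triangle B$. The expressions $0/0$ and $0\log0$ mean 0. For $\sigma$-fields $\mathcal A,\mathcal B\subset\mathcal F$, put
$$\tau(\mathcal A,\mathcal B):=\sup_{A\in\mathcal A,\,B\in\mathcal B}|\mathrm{Corr}(I_A,I_B)|,\qquad \rho(\mathcal A,\mathcal B):=\sup_{f\in L^2(\mathcal A),\,g\in L^2(\mathcal B)}|\mathrm{Corr}(f,g)|. \tag{1.1}$$
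Finitely or countably many pairs $(\mathcal A_n,\mathcal B_n)$ are called *independent* if the $\sigma$-fields $\mathcal A_n\vee\mathcal B_n$ are independent.

Two known theorems will be used. The first is due to Csáki and Fischer (see also Witsenhausen [20]), and the second to Peyre.

**Theorem 1** ([10, Theorem 6.2]). *For independent pairs, $\rho(\bigvee_n\mathcal A_n,\bigvee_n\mathcal B_n)=\sup_n\rho(\mathcal A_n,\mathcal B_n)$.*

**Theorem 2** ([18, Theorems 3.1 and 4.1]). *Let $0<t<1$. The supremum of $\rho(\mathcal A,\mathcal B)$ over all pairs with $\tau(\mathcal A,\mathcal B)\le t$, on all probability spaces, is $t(1-\log t)$.*

Bradley [9, Theorem 6] showed that Theorem 1 fails for $\tau$ at every level $t\in(0,1)$. He also proved a substitute [9, Theorem 4] in which all pairs but one are measured by the larger coefficient $\psi$. If one knows only that $\tau(\mathcal A_n,\mathcal B_n)\le t$ for every $n$, then Theorems 1 and 2 give
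$$\tau\Bigl(\bigvee_n\mathcal A_n,\bigvee_n\mathcal B_n\Bigr)\le t(1-\log t). \tag{1.2}$$
For $t=1-\varepsilon$, the right side is about $1-\varepsilon^2/2$. Drach, Berg, Ordentlich, and Shayevitz [12, Corollary 1] recently refined the bound $\tau\le\rho$ for joins of identically distributed pairs. Their bound is at least $\rho^2$, so in the worst case it also turns a gap $\varepsilon$ into a gap of order $\varepsilon^2$.

Our first result says that this loss of a square never actually occurs.

**Theorem 3.** (I) *Let $(\mathcal A_n,\mathcal B_n)$ be independent pairs, and let $t:=\sup_n\tau(\mathcal A_n,\mathcal B_n)$. Then*
$$\tau\Bigl(\bigvee_n\mathcal A_n,\bigvee_n\mathcal B_n\Bigr)\le t^{1/4}. \tag{1.3}$$
*In particular,*
$$\tfrac14(1-t)\ \le\ 1-\tau\Bigl(\bigvee_n\mathcal A_n,\bigvee_n\mathcal B_n\Bigr)\ \le\ 1-t. \tag{1.4}$$
(II) *Neither in (1.3) nor in (1.4) can $1/4$ be replaced by a number larger than $2/\pi$.*

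Theorem 3 will be proved in Section 2.

Here is a special case. Let $(X_0,X_1)$ be one step of a stationary reversible Markov chain with kernel $K$, and define its Cheeger constant by
$$h(K):=\inf_{S:\ 0<P(X_0\in S)<1}\frac{P(X_0\in S,\ X_1\notin S)}{P(X_0\in S)P(X_0\notin S)}.$$
If $K$ is nonnegative definite, then $\tau(\sigma(X_0),\sigma(X_1))=1-h(K)$ by the Cauchy–Schwarz inequality. For such kernels, (1.4) gives $h(K_1\otimes\dots\otimes K_n)\ge\frac14\min_i h(K_i)$. In this product all coordinates move at once. Related inequalities are due to Bobkov and Houdré [6] for isoperimetric constants defined by gradients, and to Houdré and Tetali [15] for product chains that move one coordinate at a time.

Next we turn to a problem of Witsenhausen [20]. Call a $\sigma$-field *nontrivial* if it contains an event with probability strictly between 0 and 1. For nontrivial $\mathcal A$ and $\mathcal B$, let $\mathcal A^\infty$ and $\mathcal B^\infty$ be the two joins formed from a sequence of independent copies of $(\mathcal A,\mathcal B)$. Both joins are atomless. For an integer $M\ge2$, put
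$$d_M(\mathcal A,\mathcal B):=\inf P(U\ne V), \tag{1.5}$$
where $U$ is $\mathcal A^\infty$-measurable, $V$ is $\mathcal B^\infty$-measurable, and each is uniformly distributed on $\{1,\dots,M\}$. This is the least error probability for two observers who have unlimited data and who try, without communicating, to choose the same random symbol.

Witsenhausen's bounds are
$$\tfrac12(1-\rho)\le d_2\le\pi^{-1}\arccos\rho. \tag{1.6}$$
As $\rho\to1$, the upper bound has the order of the square root of the lower bound. Two correlated fair bits attain the lower bound. A normal pair attains the upper bound, by Borell's inequality [8]. Hence $\rho$ does not determine the order of magnitude of $d_2$. For finite $\sigma$-fields, Ghazi, Kamath, and Sudan [13] showed that $d_2$ can be computed to any additive accuracy by examining sufficiently many copies. The next result shows that one copy always determines $d_2$ up to a constant factor.

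**Corollary 4.** *For all nontrivial $\sigma$-fields $\mathcal A$ and $\mathcal B$,*
$$\tfrac18\,[1-\tau(\mathcal A,\mathcal B)]\ \le\ d_2(\mathcal A,\mathcal B)\ \le\ 5\,[1-\tau(\mathcal A,\mathcal B)]. \tag{1.7}$$

For large $M$, the coefficient $\tau$ no longer suffices. Write $\varepsilon=1-\tau$. For two fair bits, $d_M$ has order $\min\{1,\varepsilon\log M\}$, by work of Bogdanov and Mossel [7]. For a normal pair, the order dictated by Borell's inequality is $\min\{1,\varepsilon\sqrt{\log M}\}$. We now define a coefficient that gives the right order for every pair.

For $L\ge1$, $x\ge0$, and $c>0$, let
$$H_L(x,c):=\min\{x\log(x/c)-x+c,\ L|x-c|\}. \tag{1.8}$$
For nonnegative integrable random variables $f,g$ with $Ef>0$, and for $\delta>0$, let
$$\mathrm{Ent}_L(f):=E\,H_L(f,Ef),\qquad \mathcal E_\delta(f,g):=E\,\frac{(f-g)^2}{\delta f+|f-g|}. \tag{1.9}$$
The first quantity is a truncated entropy. The second counts small relative differences quadratically and large ones linearly. Define
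$$\kappa_L(\mathcal A,\mathcal B):=\min\Bigl\{1,\ \inf\Bigl[\delta+L\,\frac{\mathcal E_\delta(f,g)}{\mathrm{Ent}_L(f)}\Bigr]\Bigr\}. \tag{1.10}$$
The infimum is over all $\delta>0$, all nonnegative nonconstant $f\in L^1(\mathcal A)$, and all nonnegative $g\in L^1(\mathcal B)$.

**Theorem 5.** *Let $L\ge1$.*

(I) *Let $(\mathcal A_n,\mathcal B_n)$ be independent pairs, and let $\kappa:=\inf_n\kappa_L(\mathcal A_n,\mathcal B_n)$. Then for all $A\in\bigvee_n\mathcal A_n$ and $B\in\bigvee_n\mathcal B_n$,*
$$P(A\triangle B)\ \ge\ \frac{\kappa}{10}\,P(A)\bigl[1-P(A)^{1/L}\bigr]. \tag{1.11}$$
*In particular, $P(A\triangle B)\ge(\kappa/20)P(A)$ if $P(A)\le2^{-L}$.*

(II) *Let $\mathcal A$ be nontrivial, and let $\eta>\kappa_L(\mathcal A,\mathcal B)$. There exist nonnegative $f\in L^1(\mathcal A)$ and $g\in L^1(\mathcal B)$, a positive integer $m$, and a number $u>0$ with the following property. If $(f_i,g_i)$ are independent copies of $(f,g)$, then the events*
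$$A:=\{f_1\cdots f_m>u\},\qquad B:=\{g_1\cdots g_m>u\} \tag{1.12}$$
*satisfy $0<P(A)\le2^{-L}$ and $P(A\triangle B)\le1000\,\eta\,P(A)$.*

The events (1.12) are threshold events for sums of independent terms, as one sees by taking logarithms. Theorem 5 says that such events minimize $P(A\triangle B)/P(A)$ up to a universal factor, subject to $P(A)\le2^{-L}$. It is thus an approximate version, for arbitrary pairs, of Borell's theorem that half-spaces are optimal for normal pairs. Its two parts will be proved in Sections 3 and 4.

**Corollary 6.** *For all nontrivial $\sigma$-fields $\mathcal A$ and $\mathcal B$ and every integer $M\ge2$, with $L:=\log_2M$,*
$$\tfrac1{40}\,\kappa_L(\mathcal A,\mathcal B)\ \le\ d_M(\mathcal A,\mathcal B)\ \le\ 4000\,\kappa_L(\mathcal A,\mathcal B). \tag{1.13}$$

Both corollaries will be proved in Section 5. They estimate the probability of disagreement up to a constant factor. They do not estimate the probability of agreement when that probability is small. The best constant in (1.4) remains undetermined between $1/4$ and $2/\pi$.

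Several ingredients come from earlier work. In Section 2, the extremal distribution is Peyre's "Chogosov law" [18], and the replacement of one coordinate at a time is a standard symmetrization (cf. [3]). Applying the triangle inequality along a stationary path is an idea of Kane [16] and of Kindler and O'Donnell [17], who used Gaussian rotations. The new observation is that all the Chogosov laws occur along a single stationary process. Section 3 follows the inductive method of Bobkov [5] and Bobkov and Houdré [6], in a two-function form as in [11], with a power function as in Beckner [4]. The square-root gain from products in Section 4 is the one behind [19] and [1]. For isoperimetry between the exponential and Gaussian cases in the gradient setting, see [2].

## 2. Proof of Theorem 3

For $t\in(0,1)$ and $a,b\in[0,1]$, put
$$C_t(a,b):=\min\bigl\{a,\ b,\ ab+t[a(1-a)b(1-b)]^{1/2}\bigr\}. \tag{2.1}$$
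If $\tau(\mathcal A,\mathcal B)\le t$, then $P(A\cap B)\le C_t(P(A),P(B))$ for all $A\in\mathcal A$ and $B\in\mathcal B$.

**Lemma 7.** *There is a strictly stationary process $(U_\theta,\ \theta\ge0)$, with marginals uniform on $(0,1)$, such that for every $\theta>0$,*
$$P(U_0\le a,\ U_\theta\le b)=C_{e^{-\theta}}(a,b)\quad\text{for all }a,b\in[0,1], \tag{2.2}$$
$$\rho(\sigma(U_0),\sigma(U_\theta))\le e^{-\theta}(1+\theta). \tag{2.3}$$

**Proof of Lemma 7.** Put
$$G(y):=\frac{1+\tanh y}{2},\qquad s(y):=\frac1{2\cosh y}.$$
Then $G=se^{y}$, $1-G=se^{-y}$, $G'=2s^2$, and $s'=-s\tanh y$.

Consider a particle on the line with position $Z_\theta$ and velocity $V_\theta\in\{-1,1\}$. In state $(y,v)$, it reverses its velocity at rate $1+v\tanh y$. The generator of this Markov process is
$$\mathcal Gh(y,v)=v\,h_y(y,v)+(1+v\tanh y)[h(y,-v)-h(y,v)].$$
Here and in the rest of this proof, subscripts on deterministic functions denote partial derivatives.

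This is a zig-zag process. Such a process leaves a positive smooth density invariant, together with an independent symmetric velocity, if the rate for $v=1$ minus the rate for $v=-1$ is the negative logarithmic derivative of that density [21, Section 2]. Here the difference of rates is $2\tanh y=-(\log G')'$. We may therefore take the process stationary, with $Z_0$ having distribution function $G$ and with $V_0$ symmetric and independent of $Z_0$. Define $U_\theta:=G(Z_\theta)$.

Let $\phi$ and $\chi$ be smooth functions whose derivatives have compact support. Put
$$W(\theta,y):=\frac{e^{-\theta}}2\int_{y-\theta}^{y+\theta}s(x)\phi'(x)\,dx.$$
Since $e^\theta W$ solves the wave equation,
$$W_{\theta\theta}+2W_\theta=W_{yy}-W,\qquad W(0,\cdot)=0,\qquad W_\theta(0,\cdot)=s\phi'. \tag{2.4}$$
Let $D:=W/s$, and define $S$ by
$$S(0,y)=\phi(y),\qquad S_\theta=D_y-2D\tanh y=\frac{W_y-W\tanh y}{s}. \tag{2.5}$$
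Differentiating in $y$ gives $sS_{\theta y}=W_{yy}-W$. Integrating in $\theta$ and using (2.4) gives $sS_y=W_\theta+2W$. That is, $D_\theta=S_y-2D$. Hence
$$\mathcal G(S+vD)=(D_y-2D\tanh y)+v(S_y-2D)=(S+vD)_\theta.$$

The function $S+vD$ and its first derivatives are bounded on bounded time intervals. Dynkin's formula therefore identifies it with $E[\phi(Z_\theta)\mid Z_0=y,V_0=v]$. Averaging over $v$ gives $E[\phi(Z_\theta)\mid Z_0]=S(\theta,Z_0)$.

By (2.5), $G'S_\theta=(G'D)_y=(2sW)_y$. An integration by parts now yields
$$\frac d{d\theta}\mathrm{Cov}(\chi(Z_0),\phi(Z_\theta))=-e^{-\theta}\iint_{|x-y|<\theta}(s\phi')(x)\,(s\chi')(y)\,dx\,dy.$$
At $\theta=0$, Hoeffding's covariance formula applies, with kernel
$$G(\min\{x,y\})\,[1-G(\max\{x,y\})]=s(x)s(y)e^{-|x-y|}.$$
Integrating in $\theta$, we obtain for every $\theta\ge0$
$$\mathrm{Cov}(\chi(Z_0),\phi(Z_\theta))=\iint K(\theta,x-y)\,(s\phi')(x)\,(s\chi')(y)\,dx\,dy, \tag{2.6}$$
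where $K(\theta,z):=\min\{e^{-\theta},e^{-|z|}\}$. Let $\phi$ and $\chi$ approach indicator functions of half-lines. Since $s^2=G(1-G)$, this gives (2.2).

The Fourier transform of $K$ in its second variable is
$$\widehat K(\theta,\xi)=\frac2{1+\xi^2}\,e^{-\theta}\Bigl(\cos\theta\xi+\frac{\sin\theta\xi}{\xi}\Bigr).$$
Thus $|\widehat K(\theta,\xi)|\le e^{-\theta}(1+\theta)\widehat K(0,\xi)$. Apply Plancherel's identity and the Cauchy–Schwarz inequality in (2.6), using the case $\theta=0$ to identify the variances. The result is
$$|\mathrm{Cov}(\chi(Z_0),\phi(Z_\theta))|\le e^{-\theta}(1+\theta)\,[\mathrm{Var}\,\chi(Z_0)\cdot\mathrm{Var}\,\phi(Z_0)]^{1/2}.$$
The functions considered are dense in $L^2(dG)$, so (2.3) follows. ∎

**Proof of Theorem 3.** Inequality (1.3) is trivial for $t=1$. For $t=0$ it holds because the two joins are then independent. So let $t=e^{-\theta}$ with $\theta>0$.

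If $\theta\ge1$, then $\log(1+\theta)\le\theta\log2\le3\theta/4$, and (1.3) follows from (1.2). Assume in Steps 1–4 that $0<\theta<1$.

**Step 1.** Events in the joins can be approximated in probability by events in joins of finitely many finite sub-$\sigma$-fields. We may therefore assume that there are $n$ pairs, generated by independent random vectors $(X_i,Y_i)$ that take finitely many values.

Let $A$ and $B$ belong to the two joins, with probabilities $p,q\in(0,1)$, and let $r:=\mathrm{Corr}(I_A,I_B)$. Since $B$ can be replaced by its complement, it suffices to treat $r>0$. By symmetry, assume $p(1-p)\ge q(1-q)$. Put
$$R:=[p(1-p)q(1-q)]^{1/2}.$$

The numbers $x:=p(1-q)$ and $y:=q(1-p)$ satisfy
$$xy=R^2,\qquad x-rR=P(A\setminus B)\ge0,\qquad y-rR=P(B\setminus A)\ge0.$$
Expanding $(x-rR)(y-rR)\ge0$ gives $x+y\le R(r^{-1}+r)$. Hence
$$P(A\triangle B)=x+y-2rR\le R\,(r^{-1}-r). \tag{2.7}$$

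**Step 2.** Let $\mathbf U_\theta$ be the vector formed from $n$ independent copies of the process in Lemma 7. We claim that there are Borel sets $A^*,B^*\subset[0,1]^n$, with Lebesgue measures $p$ and $q$, such that
$$P(\mathbf U_0\in A^*,\ \mathbf U_\theta\in B^*)\ge P(A\cap B). \tag{2.8}$$

Fix a coordinate $i$, and let $X'$ and $Y'$ denote the remaining coordinates on the two sides. Put $a(X'):=P(A\mid X')$ and $b(Y'):=P(B\mid Y')$. Given $(X',Y')$, the sections of $A$ and $B$ are events for the $i$th pair, with probabilities $a(X')$ and $b(Y')$. Therefore
$$P(A\cap B)\le E\,C_t(a(X'),b(Y'))=P\bigl(U_0\le a(X'),\ U_\theta\le b(Y')\bigr),$$
where $(U_0,U_\theta)$ is independent of $(X',Y')$.

Thus $(X_i,Y_i)$ can be replaced by $(U_0,U_\theta)$, with new events that have the same probabilities and an intersection at least as likely. Doing this for $i=1,\dots,n$ in turn proves (2.8).

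**Step 3.** Define
$$E_j:=\{\mathbf U_{j\theta}\in A^*\}\ \text{ for even }j,\qquad E_j:=\{\mathbf U_{j\theta}\in B^*\}\ \text{ for odd }j.$$
By stationarity, the symmetry of $C_t$, and (2.8), we have $P(E_j\triangle E_{j+1})\le P(A\triangle B)$ for every $j$. So for each positive integer $m$,
$$P(E_0\triangle E_m)\le m\,P(A\triangle B). \tag{2.9}$$

Put $\gamma(z):=1-e^{-z}(1+z)$. By (2.3) and Theorem 1, $\mathrm{Corr}(I_{E_0},I_{E_m})\le1-\gamma(m\theta)$. The product of the standard deviations of these two indicators is at least $R$, whatever the parity of $m$. Hence
$$P(E_0\triangle E_m)\ge\mathrm{Var}(I_{E_0}-I_{E_m})\ge2R\,\gamma(m\theta).$$
Together with (2.7) and (2.9), this gives
$$\sinh(\log(1/r))\ge\gamma(m\theta)/m. \tag{2.10}$$

**Step 4.** Take $m=\lceil1/\theta\rceil$, so that $1\le m\theta\le2$. The function $\gamma$ is concave on $[1,2]$, with $\gamma(1)>0.26$ and $\gamma(2)>0.52$. Thus $\gamma(z)\ge0.26z$ on that interval. By (2.10) and the convexity of $\sinh$ on $[0,\infty)$,
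$$\sinh(\log(1/r))\ge0.26\,\theta\ge\theta\sinh(1/4)\ge\sinh(\theta/4).$$
So $r\le t^{1/4}$, which proves (1.3).

The first inequality in (1.4) follows because $t^{1/4}\le1-(1-t)/4$. The second holds because the joins contain each of the pairs.

**Step 5.** Part (II) comes from the argument in [9, Section 4]. Suppose $f\in L^2(\mathcal A)$ and $g\in L^2(\mathcal B)$ are centered and have correlation $r$. By the bivariate central limit theorem, the correlation of the indicators of $\{\sum_{i\le n}f_i>0\}$ and $\{\sum_{i\le n}g_i>0\}$ tends to $(2/\pi)\arcsin r$.

Hence, by Theorem 2, joins of independent pairs with $\tau\le t$ can have $\tau$ arbitrarily close to, or larger than,
$$\frac2\pi\arcsin[t(1-\log t)]=1-\frac2\pi(1-t)+o(1-t)\qquad(t\to1).$$
This rules out every constant larger than $2/\pi$ in (1.3) and (1.4). ∎

## 3. Proof of Theorem 5(I)

We may assume $\kappa>0$. Note that $\kappa\le1$. For $x,y\in[0,1]$, define
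$$w(x):=\frac\kappa5\,(x-x^{1+1/L}),\qquad Q(x,y):=\max_{|\lambda|\le1}\Bigl[\lambda(y-x)+\frac{1-\lambda^2}2\,w(x)\Bigr]. \tag{3.1}$$
The main task is to prove that for every $n$,
$$E\,Q(f,g)\ge Q(Ef,Eg) \tag{3.2}$$
whenever $f$ is $\mathcal A_n$-measurable, $g$ is $\mathcal B_n$-measurable, and both take values in $[0,1]$.

Fix such $f$ and $g$. Let $\lambda$ attain the maximum in the definition of $Q(Ef,Eg)$, and put
$$T(x):=x+\lambda w(x).$$
Since $|w'|\le\kappa/5$, the map $T$ is an increasing bijection of $[0,1]$, and
$$\tfrac45\le T'\le\tfrac65,\qquad w(x)\le\frac\kappa5\,x\le\frac\kappa4\,T(x). \tag{3.3}$$

**Step 1.** We show that if $f$ is nonconstant, then
$$w(Ef)-Ew(f)\le\frac{3\kappa}{4L}\,\mathrm{Ent}_L(T(f)). \tag{3.4}$$

For $c\in(0,1)$ and $x\in[0,1]$, put
$$\Delta(x,c):=w(c)+w'(c)(x-c)-w(x)=\int_c^x(x-z)(-w''(z))\,dz.$$
We have $0\le-w''(z)\le2\kappa/(5Lz)$ on $(0,1]$, and
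$$\int_c^x\frac{x-z}z\,dz=x\log(x/c)-x+c. \tag{3.5}$$
Also, $\Delta(x,c)\le(2\kappa/5)|x-c|$ by the bound on $w'$. These facts give
$$\Delta(x,c)\le\frac{2\kappa}{5L}\,H_L(x,c). \tag{3.6}$$

A change of variable and (3.3) show that
$$\int_{T(c)}^{T(x)}\frac{T(x)-z}z\,dz=\int_c^x\frac{T(x)-T(z)}{T(z)}\,T'(z)\,dz\ \ge\ \frac{(4/5)^2}{6/5}\int_c^x\frac{x-z}z\,dz.$$
Moreover, $|T(x)-T(c)|\ge\frac45|x-c|$. Hence
$$H_L(x,c)\le\tfrac{15}8\,H_L(T(x),T(c)). \tag{3.7}$$

Choose $c$ so that $T(c)=E\,T(f)$. Since $w$ is concave, $w(Ef)-Ew(f)\le E\,\Delta(f,c)$. Now (3.6) and (3.7) give (3.4).

**Step 2.** Apply the definition (1.10) to $T(f)$, $g$, and $\delta=\kappa/4$. For nonconstant $f$, it gives
$$\mathcal E_{\kappa/4}(T(f),g)\ge\frac{3\kappa}{4L}\,\mathrm{Ent}_L(T(f)).$$
Combining this with (3.4), we obtain
$$Ew(f)+\mathcal E_{\kappa/4}(T(f),g)\ge w(Ef). \tag{3.8}$$
For constant $f$, (3.8) is trivial.

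**Step 3.** Fix $x,y\in[0,1]$ and put $z:=y-T(x)$. If $\lambda$ is changed to $\lambda+a$, then the expression in brackets in (3.1) changes by $az-a^2w(x)/2$. Take
$$a:=(1-|\lambda|)\,\frac z{w(x)+|z|}.$$
Then $|\lambda+a|\le1$, and the change is at least
$$(1-|\lambda|)\Bigl(1-\frac{1-|\lambda|}2\Bigr)\frac{z^2}{w(x)+|z|}=\frac{1-\lambda^2}2\cdot\frac{z^2}{w(x)+|z|}.$$
By the last part of (3.3), it follows that
$$Q(x,y)\ge\lambda(y-x)+\frac{1-\lambda^2}2\Bigl[w(x)+\frac{(y-T(x))^2}{(\kappa/4)T(x)+|y-T(x)|}\Bigr].$$
Substitute $(f,g)$ for $(x,y)$, take expectations, and use (3.8). This gives
$$E\,Q(f,g)\ge\lambda(Eg-Ef)+\frac{1-\lambda^2}2\,w(Ef)=Q(Ef,Eg),$$
which is (3.2).

**Step 4.** As in Section 2, it suffices to prove (1.11) for finitely many pairs, say $N$, of finite $\sigma$-fields. For $0\le j\le N$, put
$$f_j:=P(A\mid\mathcal A_1\vee\dots\vee\mathcal A_j),\qquad g_j:=P(B\mid\mathcal B_1\vee\dots\vee\mathcal B_j).$$

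Condition on an atom, of positive probability, of the $\sigma$-field generated by the first $j-1$ pairs. On that atom, $f_j$ agrees with an $\mathcal A_j$-measurable function whose mean is $f_{j-1}$. Likewise, $g_j$ agrees with a $\mathcal B_j$-measurable function whose mean is $g_{j-1}$. The conditioning does not change the law of the $j$th pair. Thus (3.2) gives
$$E\,Q(f_j,g_j)\ge E\,Q(f_{j-1},g_{j-1}).$$

Since $w(0)=w(1)=0$, we have $Q(I_A,I_B)=|I_A-I_B|$. Therefore
$$P(A\triangle B)=E\,Q(f_N,g_N)\ge Q(P(A),P(B))\ge\tfrac12\,w(P(A)).$$
This is (1.11). ∎

## 4. Proof of Theorem 5(II)

If $\eta>10^{-3}$, take $f$ to be the indicator of an event with probability in $(0,1)$, and take $g=0$, $u=1/2$, and $m$ large. Then $B$ is empty and the assertion holds. Assume from now on that $\eta\le10^{-3}$.

**Step 1.** Choose $\delta$, $f$, and $g$ for which the expression in brackets in (1.10) is less than $\eta$. That expression is unchanged when $f$ and $g$ are multiplied by the same positive constant, so we may assume $Ef=1$. Write
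$$h:=\mathrm{Ent}_L(f),\qquad\mathcal E:=\mathcal E_\delta(f,g),\qquad m:=\lceil32L/h\rceil.$$
Since $0<h\le L\,E|f-1|\le2L$, we have $m\le34L/h$. Consequently
$$\delta\le\eta,\qquad m\mathcal E\le34\eta. \tag{4.1}$$
Subscripts $i=1,\dots,m$ will denote independent copies. Put $F:=f_1\cdots f_m$, so that $EF=1$.

**Step 2.** We show that
$$E(F-2^L)^+\ge1/4. \tag{4.2}$$

Let $\alpha:=1/(2L)$ and $\phi(x):=(1-\alpha)x+\alpha-x^{1-\alpha}$. The function $\phi$ is convex, and $\phi(1)=\phi'(1)=0$. For $0<x\le e^L$,
$$\phi''(x)=\alpha(1-\alpha)x^{-1-\alpha}\ge\frac\alpha{4x}.$$
Hence $\phi(x)\ge(\alpha/4)(x\log x-x+1)$ on $[0,e^L]$. For $x>e^L$, convexity gives
$$\frac{\phi(x)}{x-1}\ge\frac{\phi(e^L)}{e^L-1}\ge\frac\alpha4\Bigl(\frac L{1-e^{-L}}-1\Bigr)\ge\frac{\alpha L}8.$$
Thus $\phi(x)\ge H_L(x,1)/(16L)$ for all $x\ge0$.

It follows that $Ef^{1-\alpha}=1-E\phi(f)\le\exp(-h/(16L))$, and so $EF^{1-\alpha}\le e^{-2}$. Therefore
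$$E\bigl[F;\ F\le2^{L+1}\bigr]\le2^{(L+1)\alpha}\,EF^{1-\alpha}\le2e^{-2}<\tfrac12.$$
On the complementary event, $F-2^L\ge F/2$. This proves (4.2).

**Step 3.** We show that a constant multiple of $g_1\cdots g_m$ is close to $F$ in $L^1$.

Write $g=f+a+b$, where $a:=(g-f)I_{\{|g-f|\le\delta f\}}$. By (1.9),
$$E(a^2/f)\le2\delta\mathcal E,\qquad E|b|\le2\mathcal E.$$
Let $c:=1+Ea$. Then $|c-1|\le\delta\le10^{-3}$. Put
$$\tilde f:=(f+a)/c,\qquad\tilde g:=g/c.$$
The random variable $\tilde f$ is nonnegative, has mean 1, and vanishes where $f$ does. Also,
$$E\,\frac{(\tilde f-f)^2}f=\frac{E(a^2/f)-(Ea)^2}{c^2}\le3\delta\mathcal E,\qquad E|\tilde g-\tilde f|\le3\mathcal E. \tag{4.3}$$

Let $\tilde F:=\prod_i\tilde f_i$ and $\tilde G:=\prod_i\tilde g_i$. By the Cauchy–Schwarz inequality, independence, and (4.3),
$$(E|\tilde F-F|)^2\le E\,\frac{(\tilde F-F)^2}F=\Bigl(E\,\frac{\tilde f^2}f\Bigr)^m-1\le(1+3\delta\mathcal E)^m-1.$$
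Expanding the product $\tilde G$ about $\tilde F$ gives
$$E|\tilde G-\tilde F|\le E\Bigl[\prod_i\bigl(\tilde f_i+|\tilde g_i-\tilde f_i|\bigr)-\prod_i\tilde f_i\Bigr]\le(1+3\mathcal E)^m-1.$$
By (4.1) and the assumption $\eta\le10^{-3}$, we conclude that
$$E|F-\tilde G|\le\bigl(e^{102\eta^2}-1\bigr)^{1/2}+e^{102\eta}-1\le125\,\eta. \tag{4.4}$$

**Step 4.** Put $A_u:=\{F>u\}$ and $B_u:=\{\tilde G>u\}$. By (4.2) and (4.4),
$$\int_{2^L}^\infty P(A_u)\,du\ge\tfrac14,\qquad\int_{2^L}^\infty P(A_u\triangle B_u)\,du\le125\,\eta.$$
Hence some $u\ge2^L$ satisfies $P(A_u)>0$ and $P(A_u\triangle B_u)\le500\,\eta\,P(A_u)$. By Markov's inequality, $P(A_u)\le2^{-L}$. Thus Theorem 5(II) holds, with $\tilde g$ in the role of $g$. ∎

## 5. Proofs of Corollaries 4 and 6

The following lemma turns one pair of nearly equal events into a pair of exactly uniform random variables. It uses the interval algorithm of Han and Hoshi [14].

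**Lemma 8.** *Let $\mathcal A$ and $\mathcal B$ be nontrivial. Suppose $A\in\mathcal A^\infty$ and $B\in\mathcal B^\infty$ depend on finitely many copies, and $0<P(A)\le1/M$. Then*
$$d_M(\mathcal A,\mathcal B)\le4\,P(A\triangle B)/P(A).$$
*For $M=2$, the factor 4 can be replaced by 2.*

**Proof of Lemma 8.** Let $p:=P(A)$, so that $p\le1/2$. Using disjoint blocks of coordinates, form independent copies $(\xi_j,\zeta_j)$, $j\ge1$, of $(I_A,I_B)$.

To a sequence $x$ of zeros and ones, associate nested intervals as follows. Start with $[0,1]$. At step $j$, split the current interval into a left part of proportion $p$ and a right part of proportion $1-p$. Keep the left part if $x_j=1$, and the right part otherwise.

Let $N(x)$ be the first step after which the current interval lies in one of the cells $[(k-1)/M,\,k/M]$. Let $K(x)$ be the index $k$ of that cell. If there is no such step, put $K(x)=1$. For $x=\xi$, the intervals shrink to a point uniformly distributed on $[0,1]$. Hence $U:=K(\xi)$ is uniform on $\{1,\dots,M\}$.

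The expected waiting time for the first 1 in $\xi$ is $1/p$. After that time, the interval has length at most $1/M$, so its interior contains at most one of the points $k/M$. From then on, each step ends the procedure with conditional probability at least $p$. Thus $EN(\xi)\le2/p$. For $M=2$ there is only one interior point from the start, and $EN(\xi)\le1/p$.

Let $V_0:=K(\zeta)$. Then $U=V_0$ unless $\xi_j\ne\zeta_j$ for some $j\le N(\xi)$. The event $\{N(\xi)\ge j\}$ is independent of $(\xi_j,\zeta_j)$. Hence
$$P(U\ne V_0)\le EN(\xi)\cdot P(A\triangle B).$$

The total variation distance between the law of $V_0$ and the uniform law is at most $P(U\ne V_0)$. Since $\mathcal B^\infty$ is atomless, $V_0$ can be changed on an event of at most that probability to give a uniform $\mathcal B^\infty$-measurable random variable $V$. Then $P(U\ne V)\le2P(U\ne V_0)$, and the lemma follows. ∎

**Proof of Corollary 4.** Write $t:=\tau(\mathcal A,\mathcal B)$. For $U$ and $V$ as in (1.5) with $M=2$, Theorem 3 gives
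$$P(U\ne V)=\tfrac12[1-\mathrm{Corr}(U,V)]\ge\tfrac18(1-t).$$

For the upper bound, note that $d_2\le1/2$, because the two values of $V$ can be interchanged. We may therefore assume $t>9/10$.

Take $A\in\mathcal A$ and $B\in\mathcal B$ with $r:=\mathrm{Corr}(I_A,I_B)>9/10$. Since $d_2$ is symmetric in the two $\sigma$-fields, we may assume $\mathrm{Var}\,I_A\ge\mathrm{Var}\,I_B$. By complementing both events if necessary, we may also assume $P(A)\le1/2$. The calculation leading to (2.7) then gives $P(A\triangle B)\le P(A)(r^{-1}-r)$. By Lemma 8,
$$d_2\le2(r^{-1}-r)\le5(1-r).$$
Letting $r$ approach $t$ finishes the proof. ∎

**Proof of Corollary 6.** Let $U$ and $V$ be as in (1.5). Each event $\{U=k\}$ has probability $2^{-L}$. By Theorem 5(I),
$$2P(U\ne V)=\sum_{k=1}^MP(\{U=k\}\triangle\{V=k\})\ge\frac{\kappa_L(\mathcal A,\mathcal B)}{20}.$$
This is the lower bound in (1.13).

For each $\eta>\kappa_L(\mathcal A,\mathcal B)$, Theorem 5(II) and Lemma 8 give $d_M\le4000\,\eta$. The upper bound follows. ∎
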